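# Componentwise Automata Learning without Component Access: The Case of Random Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Componentwise automata learning* infers a network of Moore machines with a number of queries governed by the sum of the component sizes rather than their product. It assumes that every component can be queried directly. We ask whether typical networks need this assumption, and show that pipelines do not. Connect a fixed number $k$ of independent random $n$-state Moore machines in series by one-bit wires. With high probability, the minimal machine of this system has at least $n^k/\mathrm{polylog}\,n$ states. Nevertheless, a learner that sees only the two ends can construct an exactly equivalent pipeline from $n\,\mathrm{polylog}\,n$ input symbols, in time $n^2\,\mathrm{polylog}\,n$, without equivalence queries. The number of symbols is optimal up to the polylogarithmic factor. The algorithm isolates the first component by a chain rule for Boolean derivatives. It then uses the information that this component loses to control the hidden wire behind it.

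**Keywords:** automata learning · compositional automata learning · random automata · Moore machine

## 1 Introduction

**Compositional Automata Learning** An active learner such as L\* [3] infers a machine from *output queries* (OQs) and *equivalence queries* (EQs). Its cost grows with the size of the minimal machine, which can be $n^k$ for a system of $k$ components with $n$ states each.

Fujinami et al. [9] model such systems as *Moore machine networks* and distinguish two situations. A system integrator holds the components and can query each of them. Their algorithms CwL\* and CCwL\* exploit this to replace the product of the sizes by the sum. The analyst of a legacy system can only query the whole, and the baseline for this situation is monolithic L\* (MnL\*).

**Motivation: Is Component Access Needed?** One benchmark of [9] connects five random machines in series. There MnL\* makes about 496,000 OQs and CwL\* makes 570. These two learners differ in two ways: CwL\* has a factored hypothesis, and it has access to the components. Which difference is essential?

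Access seems indispensable at first. The output of the first component is observed only through $k-1$ unknown machines. The last component can be driven only through the same number of unknown machines.

**Contribution: Learning a Sealed Pipeline** We show that, for random pipelines with one-bit wires, a nearly linear number of system-level OQs suffices. The starting point is the following observation.

**Example 1.1 (chain rule).** Call a state *sensitive* if the inputs 0 and 1 lead from it to different outputs. A flipped input bit passes through a pipeline exactly when every component is in a sensitive state. Now continue two input histories with the same random word. If the two runs share no state, both end in a sensitive configuration with probability about $4^{-k}$. If they share the state of the first component, the probability is at least about $2\cdot4^{-k}$. The gap does not depend on $n$.

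This gives the transitions of the first component. Its outputs remain hidden, and from a given state it cannot produce every word that we would like to send to the second component. We solve both problems with a *bundle*: a set of input words on which the first component emits the same output but reaches many different states. The rest of the pipeline cannot tell these words apart, so we may choose among them after deciding what to send next.

**Contributions** For every fixed $k$, we prove the following for random $k$-component pipelines.

- They can be learned exactly from $n\,\mathrm{polylog}\,n$ system-level OQs of polylogarithmic length (Thm. 4.8). The algorithm recovers the recurrent parts of the true components, up to merging equivalent states and complementing wires.
- Their minimal machines have at least $n^k/\mathrm{polylog}\,n$ states, so no monolithic learner comes close (Thm. 5.1).
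- Every learner that uses only OQs needs $\Omega(n)$ output symbols (Prop. 5.2).

The results are asymptotic. The exponents hidden in polylog grow with $k$, and we make no claim about the small instances tested in [9].

**Related Work** Table 1 compares our setting with those of [9].

*Table 1: learning a pipeline of $k$ components with $n$ states each*

| | current work | MnL\* | CwL\*, CCwL\* |
|---|---|---|---|
| OQs | system-level | system-level | component-level |
| EQs | none | needed | needed |
| guarantee | random pipelines | worst case | worst case |
| OQs on a random pipeline | $n\,\mathrm{polylog}\,n$ | at least $n^k/\mathrm{polylog}\,n$ | polynomial in $kn$ |

Existing compositional learners with system-level access mostly treat parallel compositions, whose component actions or outputs are visible [11, 12, 14]. Hidden wires appear in the work of Abel and Reineke [1], who learn the second of two serial machines when the first is known. Petrenko and Avellaneda [17] allow several unknown communicating components. Both approaches use SAT solving. Even with two known machines, minimizing the second in context is NP-hard [13]. Ronca et al. [18] bound the sample complexity of automata cascades nearly linearly in the number of components; this is a statistical result. We know of no earlier algorithm that learns random pipelines in time $n^{c}$ with $c$ independent of $k$.

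The learning of a single random automaton goes back to Trakhtenbrot and Barzdin [19]; see also [8] and the recent [7]. Like [8, 19], we identify states by short signatures. For $k=1$, the size of the minimal machine is known precisely [5], and the "twins" below are a known obstacle to minimality [4]. Exposing a random automaton along its runs is a standard technique [2]. Using collisions in a non-injective first layer to take a composition apart has a precedent in Biham's cryptanalysis of the 2R scheme [6].

**Notations** Logarithms are binary. The number $k$ is fixed and $n\to\infty$. We write polylog for a bound $(\log n)^{O(1)}$, and *w.h.p.* for "with probability $1-o(1)$". Implicit constants may depend on $k$. Put
$$\rho=\lfloor \tfrac1{10}\log n\rfloor,\quad \ell=2k\rho,\quad D=\lceil2\log n\rceil,\quad g=\lceil\log^2n\rceil,\quad \tau=\lceil\log\log n\rceil .$$
A failure probability of $e^{-\Omega(g)}$ survives a union bound over $n^{O(\tau)}$ events. A *fixed word* has polylog length and is independent of the machines under discussion. All estimates are uniform over fixed words obeying a given length bound.

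## 2 Problem Formalization by Random Pipelines

### 2.1 Moore Machines

All alphabets are $\{0,1\}$. A *Moore machine* $M$ has an initial state, a total transition function $\delta$, and an output function $\lambda$ on states. We extend $\delta$ to words and omit the state argument when it is the initial state. The *semantics* $[\![M]\!](w)$ is the word of the $|w|+1$ outputs along the run on $w$.

We write $\mu(p,y)$ for the $|y|$ outputs emitted on reading $y$ from $p$, without the output of $p$ itself. The *sensitivity* of $p$ is $s(p)=\mu(p,0)\oplus\mu(p,1)$.

**Definition 2.1 (twins, reduced core).** States $p,p'$ are *twins* if $\delta(p,c)=\delta(p',c)$ for both letters $c$. A *core* is a strongly connected component reachable from every state; it is unique if it exists, and no transition leaves it. The *reduced core* is the Mealy machine on the twin classes $[p]$ of core states, with transitions $[p]\to[\delta(p,c)]$ and outputs $\mu(p,c)$.

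### 2.2 Pipelines

**Definition 2.2 (pipeline).** A *pipeline* $\mathcal M=(M_1,\dots,M_k)$ is a Moore machine network [9] whose graph is a path. At each tick, $M_1$ reads the system input and $M_{i+1}$ reads the current output of $M_i$. The system output is that of $M_k$. Two pipelines are *equivalent* if their system outputs agree on every input word.

In a *random pipeline*, each $M_i$ has the states $1,\dots,n$ and initial state 1. All values $\delta_i(p,c)$ and $\lambda_i(p)$ are independent and uniform.

It is convenient to remove the delays. Define
$$W_0(w)=w,\qquad W_i(w)=[\![M_i]\!](W_{i-1}(w)),\qquad q_i(w)=\delta_i(W_{i-1}(w)).$$
The system output on $w$ is the prefix of $W_k(w)$ of length $|w|+1$. Conversely, the OQ $w0^{k-1}$ returns $W_k(w)$. We write $\mathrm{out}(w)$ for the last letter of $W_k(w)$.

Appending a letter to $w$ is a *step*: each component in turn reads one letter and hands its new output to the next. Hence
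$$\partial(w):=\mathrm{out}(w0)\oplus\mathrm{out}(w1)=\prod_{i=1}^k s_i(q_i(w)).\tag{1}$$

To *complement wire $i$*, for $0<i<k$, is to complement $\lambda_i$ and exchange the two input letters of $M_{i+1}$. This changes neither $W_k$ nor any $q_j$.

## 3 Runs in Random Pipelines

We begin with properties of a single component. The proof is in Appendix A.1.

**Lemma 3.1.** *A random Moore machine is w.h.p.* typical, *meaning that:*

- **(T1)** *It has a core of at least $0.79n$ states, within which all distances are at most $D$.*
- **(T2)** *Every word of length at least $\tau$ leads from the initial state into the core.*
- **(T3)** *At most $\tau$ states have a twin other than themselves.*
- **(T4)** *For all states $p,v$, at most two words of length $\rho$ lead from $p$ to $v$.*
- **(T5)** *If $p,p'$ are not twins, there is $x\in\{0,1\}^2$ with $\delta(p,xz)\ne\delta(p',xz)$ whenever $|z|\le\rho$.*

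**Exposure** We reveal the machines one transition at a time. A state is *seen* if it is initial, is the target of a revealed transition, or has been declared seen. Its output is revealed when it becomes seen, and we only reveal transitions out of seen states. Given this *history*, everything unrevealed is independent and uniform.

A transition *clashes* if its target was already seen. A *leaf* is a seen state with no revealed outgoing transition. We often explore from several leaves in turn, abandoning each attempt at its first clash. An attempt then reveals no transition out of the starting leaf of another attempt, or out of a state that another attempt discovered.

The *ideal completion* of a history attaches, to each unrevealed transition of a seen state, its own infinite binary tree of *new* states with independent uniform outputs. While polylog states are seen, a transition clashes with probability at most $\mathrm{polylog}/n$. So a procedure that reveals polylog further transitions can be coupled with the same procedure on the ideal completion. Except with probability $\mathrm{polylog}/n$, no clash occurs and the two agree up to the names of new states.

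The following holds for two simultaneous runs in one component of the ideal completion.

> **(★)** If both runs are at new states, and either these states or the next input letters differ, then the runs are at different new states after every further step. While they are at different new states, their outputs coincide on $d$ given consecutive steps with probability $2^{-d}$.

The first claim holds because a new state has a unique incoming transition. For the second, the deeper of the two current states (either one, in case of a tie) is deeper than all the earlier states of those steps. Its output is therefore a fresh coin. Here we use that the inputs of a component do not depend on its outputs.

**Lemma 3.2 (splitting).** *Let $w,y,y'$ be fixed words, where $|y|=|y'|\ge kd$ and $y,y'$ have different first letters. Then $W_k(wy)=W_k(wy')$ with probability at most $k2^{-d}+\mathrm{polylog}/n$.*

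*Proof.* The ideal completion of the empty history is a tree in each component. Once the inputs of $M_i$ have differed, its two runs are at different states. By (★), its outputs then differ within $d$ steps, except with probability $2^{-d}$. Apply this for $i=1,\dots,k$. ∎

Note that if two words differ under $W_k$, they differ under every $W_i$.

Call a history *tame* if polylog states are seen and the revealed transitions of every component satisfy (T4).

**Lemma 3.3 (one trial).** *Fix a tame history and two tuples $(p_i),(p'_i)$ of seen states. Run the pipeline from both on the same uniform word of length $\ell$. Let $(v_i),(v'_i)$ be the final states, $\sigma=\prod_i s_i(v_i)$ and $\sigma'=\prod_i s_i(v'_i)$.*

1. *If $p_1=p'_1$, then $\Pr[\sigma=\sigma'=1]\ge2\cdot4^{-k}-o(1)$.*
2. *If no word of length at most $\rho$ leads $p_1$ and $p'_1$ to the same state along revealed transitions, then $\Pr[\sigma=\sigma'=1]\le4^{-k}+o(1)$.*
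3. *For each $j$, with probability at least $2^{-k-1}-o(1)$, either $v_j=v'_j$, or $\sigma=1$ and $s_j(v'_j)=0$.*

*Proof.* Work in the ideal completion and first consider one run. We show by induction that w.h.p. $M_i$ is at a new state after step $i\rho$, and hence from then on.

The letters that $M_i$ reads after step $(i-1)\rho$ are uniform and independent of its state at that step. For $i=1$ this holds by assumption. For $i>1$, given the induction hypothesis, they are outputs of distinct new states of $M_{i-1}$. By (T4), only polylog of the $2^\rho$ possible continuations keep $M_i$ among the previously seen states. This proves the induction step.

So w.h.p. both runs are at new states in all components from step $k\rho$ on. The final state of one run is never left by that run, and is left at most once by the other. It thus has a transition that neither run uses. Given the runs, the sensitivities of the distinct final states are therefore independent fair coins. This proves (3). It also proves (1), where there are at most $2k-1$ distinct final states.

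For (2), two runs cannot first meet at a new state. In $M_1$ they cannot first meet at a seen state within $\rho$ steps, by assumption. After these steps both are w.h.p. at new states, so they never meet. Starting from step $k\rho$, apply (★) with $d=\rho$ to $M_1,\dots,M_{k-1}$ in turn. W.h.p. $v_i\ne v'_i$ for all $i$, so there are $2k$ distinct final states. ∎

The last tool is proved in Appendix A.2.

**Lemma 3.4 (fork).** *Let $U,Y',Y''$ be fixed words and $v=\delta(U)$ in a random machine. Except with probability $\mathrm{polylog}/n$, no state $p\neq v$ satisfies both $\delta(p,0Y')=\delta(v,0Y')$ and $\delta(p,1Y'')=\delta(v,1Y'')$.*

## 4 Our Peeling Algorithm

**Problem 4.1 (sealed pipeline learning).**
**Input:** $n$, $k$, and the system-level OQ oracle of a random pipeline $\mathcal M$.
**Output:** a pipeline equivalent to $\mathcal M$.

**Our Algorithm** The procedure Cores in Alg. 1 removes one component at a time. Its oracle is $f(x)=\mathrm{out}(Vx)$, for a fixed word $V$ with $|V|\ge\tau$ that it need not know. We write $r=q_1(V)$, which lies in the core by (T2). A procedure aborts if a search fails or if it would exceed the resource bounds given below.

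```
Algorithm 1: learning a sealed pipeline

procedure Learn(k)
   return Start(Cores(k, x ↦ out(0^τ x)))

procedure Cores(k, f)
1  find the transitions of the reduced core of M_1, using Twin
2  if k = 1, read its outputs from f and return it
3  grow a bundle B, using Compare
4  find the outputs of the reduced core of M_1, using Compare
5  define f'(X) = f(by), where b ∈ B and y are chosen
       so that M_1, having read Vb, emits X on y
6  return the reduced core of M_1 followed by Cores(k−1, f')
```

**On Twin** Draw independent uniform words $z_1,\dots,z_g\in\{0,1\}^\ell$ once. The test $\mathrm{Twin}(u,v)$ accepts if, for every $x\in\{0,1\}^2$, at least $\frac32\,4^{-k}g$ indices $a$ satisfy $\partial(uxz_a)=\partial(vxz_a)=1$.

**Lemma 4.2.** *For fixed words $u,v$, the probability that all components are typical and $\mathrm{Twin}(u,v)$ misjudges whether $q_1(u),q_1(v)$ are twins is $e^{-\Omega(g)}$.*

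*Proof.* Reveal the runs on $ux$ and $vx$ for all four $x$. This decides whether the two states are twins. For a given $x$, expose the $g$ trials one after another, and stop if the history ceases to be tame. With typical components this never happens.

For twins, $q_1(ux)=q_1(vx)$. By Lem. 3.3(1) and Azuma's inequality, the probability of completing the trials below the threshold is $e^{-\Omega(g)}$.

For non-twins, also stop if the hypothesis of Lem. 3.3(2) fails. The probability of completing the trials and reaching the threshold is $e^{-\Omega(g)}$. With typical components, (T5) gives an $x$ for which we never stop. ∎

By a union bound, Twin is w.h.p. correct on all pairs from $V\{0,1\}^{\le D+1}$. Line 1 is a breadth-first search from $V$ that keeps one word for each twin class. It examines at most $2n+1$ words. Each costs $8g$ queries, whose answers are stored, and all comparisons together take time $O(n^2g)$.

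**On Compare** Call words $y,y'$ *companions* if $\mu_1(r,y)=\mu_1(r,y')$. Given companions $y,y'$ and letters $c,c'$, the test Compare decides whether $yc$ and $y'c'$ are companions.

Take $g$ distinct words $\beta_1,\dots,\beta_g$ of length $\lceil\log g\rceil$. Let $h_a=\beta_a0^{k\rho}e_a$, where $e_a$ is the first shortest word that returns $M_1$ to the class $[r]$. It is known from Line 1. Compare accepts if
$$\mathrm{out}(Vh_ayc)=\mathrm{out}(Vh_ay'c')\quad\text{for all }a\le g.$$
The two words sent over wire 1 agree except possibly in their last letter. So Compare accepts all companions. It rejects non-companions provided that
$$\textstyle\prod_{i\ge2}s_i(q_i(Vh_ay))=1\quad\text{for some }a.\tag{2}$$

**Lemma 4.3.** *Let $\mathcal Y$ be a set of at most $n^2$ words of polylog length, determined by $M_1$. W.h.p., (2) holds for all $y\in\mathcal Y$.*

*Proof.* Reveal the runs on the words $V\beta_a0^{k\rho}$. W.h.p. there is no clash and, by Lem. 3.2, their images under each $W_i$ are pairwise distinct. In every component the runs then end at $g$ distinct leaves.

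Reveal the rest of $M_1$, which we may assume typical. This fixes $\mathcal Y$ and the words $e_a$, and leaves the law of the other components unchanged. For a given $y$, continue run $a$ along $e_ay$ in $M_2,\dots,M_k$ and reveal the final sensitivities. Abandon the attempt at a clash. Given the earlier attempts, each establishes (2) with probability at least $2^{1-k}-o(1)$. All of them fail with probability $e^{-\Omega(g)}$. ∎

We apply the lemma to the words $y$ on which Lines 3–4 would call Compare if all tests were answered correctly. These are determined by $M_1$, and there are $n\,\mathrm{polylog}$ of them. Hence w.h.p. all calls are answered correctly.

**Growing a Bundle** Let $L\ge D$ be a polylog bound on the length of the queries of $\mathrm{Cores}(k-1,\cdot)$, and put $N=5(L+2)g$. Start with $B=\{\varepsilon\}$. In each round, split $B\{0,1\}$ into its at most two classes of companions, and replace $B$ by the larger one. Break ties lexicographically. Stop when $|B|\ge N$.

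In the ideal completion, $|B|$ never decreases. It increases unless $2|B|$ fair coins split evenly, so it increases with probability at least $1/2$. Thus w.h.p. the construction ends within $4N$ rounds, with no clash in the run on $V$ or afterwards. The states $\delta_1(r,b)$, $b\in B$, are then distinct leaves. We call this history of $M_1$ the *bundle history*.

For a word $X$ with $|X|\le L$, let $\mathrm{Search}(v,X)$ enumerate, by increasing length, the words $y$ such that $\mu_1(v,y)$ is a prefix of $X$. It gives up if there are more than $(L+2)^2$. Otherwise it returns those of length $|X|$.

**Lemma 4.4.** *Let $v$ be a leaf of a history with polylog seen states, and let $X$ be determined by that history. With probability at least $1/(L+2)$, $\mathrm{Search}(v,X)$ meets no clash and returns some $y$. In that case $\delta_1(v,y)$ is a leaf.*

*Proof.* In the ideal completion, the enumerated words form a Galton–Watson tree with offspring law $\mathrm{Bin}(2,\frac12)$. Generation $t$ has mean 1 and second moment $1+t/2$. By Cauchy–Schwarz, generation $|X|$ is nonempty with probability at least $2/(L+2)$. By Markov's inequality, the search gives up with probability at most $(L+1)/(L+2)^2$. The difference is $1/(L+2)+1/(L+2)^2$, and its last term absorbs the coupling error. Words of length $|X|$ are not extended, so they end at leaves. ∎

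**Finding the Outputs** Fix $b_0\in B$. For each class $P$ of the reduced core, take a shortest word $x_P$ with $\delta_1(r,b_0x_P)\in P$. Let $X_P=\mu_1(\delta_1(r,b_0),x_P)$.

We run $\mathrm{Search}(\delta_1(r,b),X_P)$ for every $b\in B$. Although $X_P$ is unknown, Compare carries out the search by comparing with the prefixes of $b_0x_P$. Each returned $y$ gives a companion $by$ of $b_0x_P$, ending in some class $P'$. One more call gives $\mu_1(P,0)\oplus\mu_1(P',0)$. Comparing $b_0x_P0$ with $b_0x_P1$ gives $s_1(P)$.

We record the results in an undirected graph $\Gamma$. Each class $P$ has a *source* vertex $P^{\mathsf s}$ and a *target* vertex $P^{\mathsf t}$. There are two kinds of edges:

- $P^{\mathsf s}$ is joined to $P'^{\mathsf s}$ with label $\mu_1(P,0)\oplus\mu_1(P',0)$, for each $P'$ found as above;
- $P^{\mathsf s}$ is joined to $[\delta_1(P,c)]^{\mathsf t}$ with label $c\cdot s_1(P)$, for $c=0,1$.

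Give $P^{\mathsf s}$ the value $\mu_1(P,0)$, and give the target vertex of a singleton class $\{v\}$ the value $\lambda_1(v)$. Every label is the sum modulo 2 of the values at its ends, except at the target vertices of non-singleton classes. The exception is needed because twins may have different outputs. By (T3), there are at most $\tau$ such *bad* vertices.

**Lemma 4.5.** *W.h.p., after deleting any $2\tau$ target vertices from $\Gamma$, all source vertices remain connected.*

*Proof.* Condition on a clash-free bundle history. Fix a word $x$ with $|x|\le D$ and a set $R$ of at most $3\tau$ states. There are $n^{O(\tau)}$ choices. Let $X=\mu_1(\delta_1(r,b_0),x)$. The *sibling graph* joins $\delta_1(v,0)$ to $\delta_1(v,1)$ for every $v$ reachable from $r$.

*Claim.* Except with probability $e^{-\Omega(g)}$, there is a set $G$ of more than $n/2$ states that avoids $R$, induces a connected subgraph of the sibling graph, and contains $\delta_1(r,by0)$ for some $b\in B$ and some $y$ returned by $\mathrm{Search}(\delta_1(r,b),X)$.

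The claim implies the lemma. By (T3), the deleted classes contain at most $3\tau$ states; take these as $R$, and take $x=x_P$. Then $P^{\mathsf s}$ remains connected to the target vertices of all states of $G$. Any two such sets $G$ intersect.

*Step 1: companions.* Reveal the run on $b_0x$. At least $N-D\ge4(L+2)g$ endpoints of the bundle are still leaves. Search from them in turn, abandoning an attempt at a clash. By Lem. 4.4 and a Chernoff bound, at least $2g$ attempts succeed, except with probability $e^{-\Omega(g)}$. From their end leaves form two disjoint sets $A,A'$ of size $g$.

*Step 2: many sibling edges.* Start a queue with $A'$. To process a state, reveal its two transitions and enqueue the targets not seen before. The targets are independent and uniform, and we regard them as the beginning of an infinite such sequence. No state of $A$ is processed.

If the queue empties after $j$ steps, then $j\ge g$ and the first $2j$ targets include fewer than $j$ previously unseen states. For $j\le n/10$, each target is unseen with conditional probability at least $3/4$, so this has probability at most $e^{-j/4}$. For $n/10\le j\le\lceil3n/4\rceil$, the expected number of distinct targets is at least
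$$n(1-e^{-2j/n})\ge j+n/50 .$$
Only polylog states were seen at the start, so McDiarmid's inequality bounds the probability by $e^{-\Omega(n)}$. Hence we process $\lceil3n/4\rceil$ states, except with probability $e^{-\Omega(g)}$.

*Step 3: a giant component.* We use the following consequence of [16]. For $c>1$, let $\beta>0$ solve $\beta=1-e^{-c\beta}$. For every $\epsilon>0$, the random graph $G(m,c/m)$ has a component of at least $(\beta-\epsilon)m$ vertices, except with probability $e^{-\Omega(m)}$. For $c=1.4$ we have $\beta>0.51$.

Take the first $J$ pairs of targets, where $J$ is an independent Poisson variable of mean $0.72n$. Except with probability $e^{-\Omega(n)}$, we have $J\le3n/4$. Each possible edge occurs among these pairs independently, with probability $1-e^{-1.44/n}\ge1.4/(n-|R|)$. So, outside $R$, they form a component $G$ of more than $n/2$ states, except with probability $e^{-\Omega(n)}$.

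Finally, reveal $\delta_1(a,0)$ for all $a\in A$. They all miss $G$ with probability at most $2^{-g}$. ∎

Apply the max-flow min-cut theorem with unit capacities on target vertices and no other capacity limits. It gives $2\tau+1$ paths from $[r]^{\mathsf s}$ to $P^{\mathsf s}$, not necessarily distinct, no two of which share a target vertex. At most $\tau$ of them meet a bad vertex. The majority of their label sums is therefore $\mu_1(P,0)\oplus\mu_1(r,0)$.

Together with $s_1$, this determines all outputs of the reduced core up to a global complement. We choose the solution with $\mu_1(r,0)=0$. Since $\Gamma$ has $n\,\mathrm{polylog}$ edges, augmenting paths handle all $P$ in time $n^2\,\mathrm{polylog}$.

**Peeling** We can now analyze the recursion.

**Proposition 4.6.** *Let $V$ be a fixed word with $|V|\ge\tau$. Cores asks $n\,\mathrm{polylog}$ queries, whose lengths have a polylog bound independent of $V$, and runs in time $n^2\,\mathrm{polylog}$. W.h.p. it returns the reduced cores of a pipeline obtained from $\mathcal M$ by complementing some wires.*

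*Proof.* We use induction on $k$. The case $k=1$ follows from Lem. 4.2. For $k\ge2$, Lines 1–4 are w.h.p. correct by the preceding lemmas.

Condition on a clash-free bundle history. It determines $\mu_1(r,0)$. If this bit is 1, complement wire 1. In either case $(M_2,\dots,M_k)$ is a random pipeline independent of $M_1$. The history also determines $V'=W_1(Vb)$, which is the same for all $b\in B$ and has polylog length at least $\tau$. If $\mu_1(\delta_1(r,b),y)=X$, then $W_1(Vby)=V'X$. So whenever Line 5 finds $b$ and $y$, it answers as the oracle of $(M_2,\dots,M_k)$ with prefix $V'$.

Consider the run of $\mathrm{Cores}(k-1,\cdot)$ on that true oracle. It succeeds w.h.p. by induction. Its queries $X$ depend only on $V'$, the later components and its own coins. They are thus independent of the unrevealed part of $M_1$.

Line 5 runs Search in the learned machine from every endpoint of the bundle. By Lem. 4.4, it fails on a given $X$ with probability at most $(1-1/(L+2))^N\le e^{-5g}$. W.h.p. it therefore succeeds on all the queries.

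Each simulated query costs one query to $f$ and polylog time. All queries to $f$ have length $O(N)$, which is polylog. ∎

**On Start** It remains to attach the cores to the initial states, which may lie outside them. Let $\delta_j^w(p,y)$ be the state that $M_j$ reaches if it is placed in $p$ after the system has read $w$, and the system then reads $y$.

Let $z=z_1\cdots z_g$ consist of $g$ uniform blocks of length $\ell$. A state $p$ of $M_j$ *passes at $w$* if, for every $a\le g$,
$$\partial(wz_1\cdots z_a)=1\ \Longrightarrow\ s_j\bigl(\delta^w_j(p,z_1\cdots z_a)\bigr)=1 .$$
By (1), the true state $q_j(w)$ passes.

**Lemma 4.7.** *For a fixed word $w$ and any $j,p$, the probability that all components are typical, $p$ passes at $w$, and $\delta_j^w(p,z)\ne q_j(wz)$ is $e^{-\Omega(g)}$.*

*Proof.* Declare $p$ seen and reveal the run on $w$. Expose the true run and the modified run block by block, as long as the history is tame. By Lem. 3.3(3), each block has conditional probability at least $2^{-k-1}-o(1)$ of either refuting $p$ or ending with the two runs of $M_j$ in the same state. In the second case they stay together, as they read the same letters. ∎

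Put $t_j=(2k+1)^j\tau$, so that $2^{t_k}$ is polylog. For $j=1,\dots,k$, Start computes the class of $q_j(u)$ for all words $u$ of length $t_j$. The argument is invariant under complementing wires, so we give it for $\mathcal M$ itself.

Let $|u|=t_{j-1}$ and $d=2kt_{j-1}$. The classes of $q_1(u),\dots,q_{j-1}(u)$ are known, and hence so is the input of $M_j$ on every continuation of $u$. Find a core class $[p]$ such that $\delta^u_j(p,x)$ passes at $ux$ for all $x\in\{0,1\}^d$. One exists by (T2). We claim that w.h.p., for all $u$ and all such $p$,
$$\delta_j^u(p,x)=q_j(ux)\quad\text{for all }x\in\{0,1\}^d.\tag{3}$$

By Lem. 4.7 and a union bound, $\delta^u_j(p,xz)=q_j(uxz)$ for all $x$. Let $Y_x$ be the word that $M_j$ reads while the system reads $xz$ after $u$. By Lem. 3.2, $Y_{0^d}$ and $Y_{1^d}$ differ within their first $d$ letters, except with probability $k4^{-t_{j-1}}+\mathrm{polylog}/n$. Summed over all $u$, this is $o(1)$.

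So the longest common prefix $Y$ of all the $Y_x$ is shorter than $d$, and two of them have the forms $Y0Y'$ and $Y1Y''$. These words and $W_{j-1}(u)$ are independent of $M_j$. Lem. 3.4 with $U=W_{j-1}(u)Y$ gives $\delta_j(p,Y)=\delta_j(q_j(u),Y)$. This proves (3).

Start now builds the hypothesis $(H_1,\dots,H_k)$. The machine $H_j$ skips its first $j-1$ input letters. It stores the next $t_k$ letters in a binary tree and echoes each of them, so that all components receive the same word $u$. It then continues as the reduced core of $M_j$ from the class of $q_j(u)$, keeping the latest output in its state. The only exception is that the first $k+t_k$ outputs of $H_k$ are those of $W_k(u)$, obtained by an OQ.

This pipeline has the same function $W_k$ as $\mathcal M$. After the tree, $H_j$ only uses the states $([v],\lambda_j(v))$ for core states $v$, of which there are at most $n$. Start needs polylog queries and $n\,\mathrm{polylog}$ time.

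**Query Complexities** Combining Prop. 4.6 with (3), we have proved the main result.

**Theorem 4.8.** *Fix $k\ge1$. With high probability over a random pipeline and the learner's coins, Alg. 1 returns an equivalent pipeline with at most $n+\mathrm{polylog}\,n$ states per component. It asks $n\,\mathrm{polylog}\,n$ system-level output queries, each of length $\mathrm{polylog}\,n$, and no other queries. It runs in time $n^2\,\mathrm{polylog}\,n$.*

## 5 Comparison with Monolithic Learning

Thm. 4.8 would be unsurprising if random pipelines collapsed to small machines. They do not.

**Theorem 5.1.** *W.h.p., the minimal Moore machine equivalent to a random pipeline has at least $n^k/\mathrm{polylog}\,n$ states.*

*Proof.* Let $\mathcal U$ be the set of concatenations of $\lceil k\log n\rceil$ blocks from $\{00^{k\rho},10^{k\rho}\}$. Let $z^{(1)},\dots,z^{(k)}$ be independent copies of the word $z$ of Lem. 4.7, and let $Z$ be their concatenation. Put $c(u)=(q_1(uZ),\dots,q_k(uZ))$. Call $u\in\mathcal U$ *good* if:

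- (a) no other word of $\mathcal U$ has the same image under $W_k$;
- (b) for each $j$, every state of $M_j$ that passes at $uz^{(1)}\cdots z^{(j-1)}$ with respect to $z^{(j)}$ is led by $z^{(j)}$ to the true state.

A uniform $u$ is w.h.p. good. For (a), it suffices that each prefix of $u$ ending with a block changes its image when that block is switched. This follows from Lem. 3.2. Property (b) follows from Lem. 4.7. Hence, w.h.p. over $(\mathcal M,Z)$, at least half of $\mathcal U$ is good.

Suppose that good words $u,u'$ reach the same state of the minimal machine. Then $\partial(uy)=\partial(u'y)$ for all $y$. Assume that their runs agree in $M_1,\dots,M_{j-1}$ after $z^{(1)}\cdots z^{(j-1)}$. The state of $M_j$ in the run of $u'$ then passes the test for $u$. By (b), the runs also agree in $M_j$ after $z^{(j)}$. By induction, $c(u)=c(u')$.

Now draw $u,u'$ independently and uniformly from $\mathcal U$. Let $E$ be the event that $u$ is good and $c(u)=c(u')$. If the minimal machine has $S$ states, Cauchy–Schwarz gives, w.h.p.,
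$$\Pr[E\mid\mathcal M,Z]\ge\frac1{4S}.$$

On the other hand, $E$ implies that either $u=u'$, or every $M_i$ reaches the same state on the two different words $W_{i-1}(uZ)$ and $W_{i-1}(u'Z)$. Given $u,u',Z$ and the earlier components, the latter requires a clash in $M_i$. Thus
$$\Pr[E]\le n^{-k}+(\mathrm{polylog}/n)^k .$$
By Markov's inequality, w.h.p. $\Pr[E\mid\mathcal M,Z]\le\mathrm{polylog}/n^k$. Comparing the two bounds proves the theorem. ∎

In particular, MnL\* needs this many OQs, and every learner that writes out a single machine needs this much time.

**Proposition 5.2.** *A learner that receives at most $n/2$ output symbols from OQs, and asks no other queries, solves Problem 4.1 with probability $o(1)$.*

*Proof.* Run Cores on the learner's hypothesis. If the hypothesis is correct, this is the same as running Cores on $\mathcal M$. Except with probability $o(1)$, the result and $\delta_1$ then determine $\lambda_1$ on the core, up to complement.

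Fix all coins, and fix $\delta_1$ with a core of at least $0.79n$ states. The combined procedure has at most $2^{n/2}$ outcomes. Each is right for at most a $2^{1-0.79n}$ fraction of the functions $\lambda_1$. ∎

Some assumption such as randomness is necessary in Thm. 4.8. Already for $k=1$, a combination lock requires exponentially many OQs [15].

## 6 Conclusions and Future Work

We showed that a random pipeline with one-bit wires can be taken apart from the outside with nearly linearly many queries, although its minimal machine is almost as large as the full product. For this family, the gain from product to sum does not depend on access to the components.

Two extensions remain open. The first is to wires of different widths, as in the benchmarks of [9]. Bundles grow because no component has more output letters than input letters, so a widening wire needs another idea. The second is to networks with feedback, such as the star and complete topologies of [9]. There, two runs that agree in one component need not continue to agree in it, so the signal in Example 1.1 disappears. We do not know whether such random networks can be learned from system-level queries in time $n^{o(k)}$.

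## A Omitted Proofs

### A.1 Proof of Lem. 3.1

**(T1)** We use two known results on the digraph in which each of $n$ vertices has two independent uniform out-neighbours. W.h.p. it has a strongly connected component that is reachable from every vertex and has $(\nu+o(1))n$ vertices, where $\nu=1-e^{-2\nu}=0.796\ldots$ ([10]; see [2, §1]). W.h.p. all its finite distances are at most $(1.77+o(1))\log n$ [2, Thm. 1.1].

**(T2)** For a set $C$ of at least $0.79n$ states, condition on $C$ being strongly connected and closed under transitions. These events are disjoint for different $C$, and each involves only the transitions out of $C$. The run on a given word of length $\tau$ therefore avoids $C$ with probability at most $0.21^\tau+\tau^2/n$. The second term covers runs that repeat a state. The sum over all $2^\tau$ words is $o(1)$.

**(T3)** The expected number of such states is at most $n(n-1)/n^2<1$. Apply Markov's inequality.

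**(T4)** Run breadth-first search from $p$ to depth $\rho$, and call a transition *extra* if it is not in the search tree. Two extra transitions occur with probability at most $(2^{2\rho+2}/n)^2=O(n^{-1.6})$. So w.h.p. there is at most one for every $p$. A path from $p$ to $v$ of length $\rho$ is then determined by how often it uses the extra transition. Different positive numbers of uses give different lengths, so there are at most two such paths.

**(T5)** Run breadth-first search from $\{p,p'\}$ to depth $\rho+2$, obtaining two trees. Three extra transitions occur with probability at most $(2^{2\rho+8}/n)^3=O(n^{-2.4})$. So w.h.p. there are at most two for every pair.

The *address* of an extra transition is the label of the tree path to its source, followed by its letter. The runs from $p$ and $p'$ stay in different trees until one of them uses an extra transition. They can thus meet only on words that begin with an address. Unless the addresses are exactly $0$ and $1$, some $x\in\{0,1\}^2$ is prefix-incomparable with all of them, and this $x$ works.

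In the remaining case both extra transitions leave roots, one with each letter. Choose $c$ with $\delta(p,c)\ne\delta(p',c)$. One of these two transitions is a tree transition, and the run taking it has depth $t$ after $t$ letters. If the other run has depth 1 after $c$, it also follows tree transitions from then on, starting from a different state. If it has depth 0, its depth after $t$ letters is less than $t$. In neither case do the runs meet, so $x=c0$ works. ∎

### A.2 Proof of Lem. 3.4

Reveal the runs on $U0Y'$ and $U1Y''$. Except with probability $\mathrm{polylog}/n$ there is no clash, so the revealed graph is a tree.

Suppose that $p\ne v$ is seen. If its run on $0Y'$ does not clash, the revealed graph remains a tree. In a tree, the same word cannot lead two different states to one state. The polylog seen states thus contribute probability $\mathrm{polylog}/n$ in total.

Suppose that $p$ is unseen, and declare it seen. Its run on $0Y'$ must clash in order to reach the tree. Reveal this run only up to its first clash. The transition $(p,1)$ is still unrevealed, so the run on $1Y''$ needs a clash of its own. Both occur with probability $\mathrm{polylog}/n^2$. Summing over $p$ completes the proof. ∎
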